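\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\D}{\mathbf{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\frac{d}{d\eps}\Big|_{0}}

\begin{document}

\title{Additivity of channel mutual information implies that a smooth R\'enyi
divergence of order $\alpha>1$ is sandwiched, with one exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta and Wilde attached a mutual information of quantum channels to every
generalized divergence, and proved it additive for the sandwiched R\'enyi
relative entropy of order $\alpha>1$. We ask which other divergences have this
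property. We consider all finite-dimensional quantum divergences of a fixed
order $\alpha>1$ that obey R\'enyi's axioms, satisfy data processing, and are
smooth on positive definite operators. No formula is assumed. Within this class,
the mutual information is additive for classical-quantum channels with full-rank
outputs exactly when the divergence is an $\alpha$-$z$ R\'enyi relative entropy.
It is additive for all quantum channels exactly when the divergence is the
sandwiched one or, at $\alpha=2$ only, that of Petz. In both statements,
additivity for two copies of the same channel already forces the conclusion. The
proof turns additivity into a product rule for the gradient of the divergence,
and then uses unitary invariance to integrate that gradient.
\end{abstract}

\section{Introduction}

A short list of axioms determines the R\'enyi relative entropy of two probability
distributions \cite{Renyi}. For density operators the corresponding list
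\cite{MDSFT} has many solutions, even when the order is fixed and data processing
is imposed. In suitable parameter ranges, these include the Petz \cite{Petz},
sandwiched \cite{MDSFT,WWY} and geometric \cite{Mat} relative entropies, the
$\alpha$-$z$ family \cite{AD,Zhang}, and, at order two, a continuum arising from
quantum $\chi^2$-divergences \cite{Temme}. See \cite{Char} for recent work on
describing the additive divergences in general. Any claim that one of them is the
right quantum version must therefore rest on some further property.

For orders $\alpha>1$ there is a strong case for the sandwiched relative entropy.
It is the smallest solution, and it governs strong converse exponents in
hypothesis testing \cite{MO15,HT}. Gupta and Wilde \cite{GW} added an argument
from channel coding. They showed that every divergence obeying data processing
gives a converse for entanglement-assisted communication, in terms of an
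associated mutual information of $n$ copies of the channel. In the sandwiched
case they proved this quantity additive, using the multiplicativity theorem of
Devetak, Junge, King and Ruskai \cite{DJKR}. Li and Yao later showed that the
resulting exponent is optimal \cite{LY}. The first half of the Gupta--Wilde
argument applies to any divergence, so it is natural to ask how special the
second half is. \emph{Does additivity of the channel mutual information determine
the divergence?}

Earlier work has tested additivity for particular formulas. For the $\alpha$-$z$
family, the minimization over the output state is additive \cite{MO21,RGT}. Cheng
and Berta found that the Petz information of a channel can be strictly
superadditive for orders in $[1/2,1)$ \cite{CB}. Regula, Lami, Berta and
Tomamichel gave classical-quantum counterexamples for maximal divergences
\cite[Appendix~B]{RLBT}. There are also criteria that decide additivity in a given
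optimization problem from one or two copies \cite{BRT,XF}. At order one, Wilming,
Gallego and Eisert characterized the quantum relative entropy by a different
axiom, superadditivity on correlated states \cite{WGE}. To our knowledge, no
earlier result derives the formula for a divergence from additivity of its mutual
information.

\section{Summary of results}

Fix $\alpha\in(1,\infty)$. Let $Q(\omega\Vert\tau)\geq0$ be a continuous function
of operators $\omega\geq0$ and $\tau>0$ acting on a common finite-dimensional
Hilbert space, defined in every dimension. We call $\D=\frac{1}{\alpha-1}\log Q$
a \emph{smooth R\'enyi divergence of order $\alpha$} if the following hold:
\begin{itemize}
\item[(Q1)] $Q(x\Vert y)=x^{\alpha}y^{1-\alpha}$ in dimension one.
\item[(Q2)] $Q(\omega\oplus\omega'\Vert\tau\oplus\tau')
=Q(\omega\Vert\tau)+Q(\omega'\Vert\tau')$.
\item[(Q3)] $Q(\omega\otimes\omega'\Vert\tau\otimes\tau')
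=Q(\omega\Vert\tau)\,Q(\omega'\Vert\tau')$.
\item[(Q4)] $Q(\N(\omega)\Vert\N(\tau))\leq Q(\omega\Vert\tau)$ for every channel
$\N$ with $\N(\tau)>0$.
\item[(Q5)] $Q$ is infinitely differentiable where $\omega>0$ and $\tau>0$.
\end{itemize}
The first three are the normalization, mean and additivity axioms of
\cite{Renyi,MDSFT}, written in terms of $Q$. The fourth is data processing, and
the fifth is a regularity assumption. Following \cite{GW}, the mutual information
of a channel $\N$ with Choi matrix $\Gamma^{\N}_{AB}$ is
\begin{equation}
I_{\D}(\N)\equiv\sup_{\rho_A}\inf_{\sigma_B}
\D\big(\rho_A^{1/2}\Gamma^{\N}_{AB}\rho_A^{1/2}\,\big\Vert\,\rho_A\otimes\sigma_B\big),
\end{equation}
where $\rho_A$ and $\sigma_B$ range over positive definite density
operators.\footnote{This avoids conventions about supports. In the sandwiched case
it gives the same value as in \cite{GW}, by the concavity and convexity proved in
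Lemma~4 there.} The $\alpha$-$z$ relative entropies \cite{AD} correspond to
\begin{equation}
Q_{\alpha,z}(\omega\Vert\tau)\equiv
\Tr\Big\{\Big(\tau^{\frac{1-\alpha}{2z}}\,\omega^{\frac{\alpha}{z}}\,
\tau^{\frac{1-\alpha}{2z}}\Big)^{z}\Big\},\qquad z>0 .
\end{equation}
The choice $z=\alpha$ gives the sandwiched relative entropy, and $z=1$ gives that
of Petz. Zhang \cite{Zhang}, completing the work of several authors, showed that
for $\alpha>1$ the function $Q_{\alpha,z}$ satisfies (Q4) if and only if
\begin{equation}
\max\{\alpha-1,\alpha/2\}\leq z\leq\alpha. \label{eq:range}
\end{equation}

We prove two characterizations within the class (Q1)--(Q5).
Theorem~\ref{thm:cq} says that $I_{\D}$ is additive on classical-quantum channels
with full-rank outputs if and only if $Q=Q_{\alpha,z}$ for some $z$ in the range
\eqref{eq:range}. Theorem~\ref{thm:main} says that $I_{\D}$ is additive on all
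channels if and only if
\begin{equation}
Q=Q_{\alpha,\alpha},\qquad\text{or}\qquad\alpha=2\ \text{ and }\
Q(\omega\Vert\tau)=\Tr\{\omega^2\tau^{-1}\}.
\end{equation}
The argument has five steps, which occupy
Sections~\ref{sec:grad}--\ref{sec:final} in order.

\begin{enumerate}
\item We study the gradient $\Lambda$ of $Q$ in its second argument. After
normalization it is a density operator, and on tensor products it has consistent
marginals. As with an exchangeable sequence of random variables, its two-point
correlations therefore form a positive semi-definite matrix.

\item Additivity makes certain vectors null for this matrix. It follows that
$\Lambda$ becomes multiplicative under tensor products once its entries are
divided by a single unknown function $\beta$ of the eigenvalue ratios of $\tau$.

\item Unitary invariance imposes a linear constraint on $\Lambda$ in each
eigenspace of $\omega$. We create degenerate eigenspaces by tensoring with qubits.
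The resulting constraints determine $\beta$ up to one parameter, and they allow us
to integrate the gradient. The parameter becomes $z$.

\item We exhibit one five-outcome qubit measurement whose mutual information is
strictly superadditive for every $(\alpha,z)$ in \eqref{eq:range}, other than
$z=\alpha$ and $(\alpha,z)=(2,1)$.

\item The two remaining cases are additive, the first by \cite{GW} and the second
by a short calculation.
\end{enumerate}

\section{Notation and Definitions}

From now on $\D$ is a smooth R\'enyi divergence of order $\alpha>1$. We write
$\log$ for the binary logarithm, $\ln$ for the natural one, and $X,Z$ for Pauli
matrices. A \emph{pair} $(\omega,\tau)$ consists of two positive definite
operators on the same space, not necessarily normalized. Unless stated otherwise,
matrix entries refer to an orthonormal eigenbasis of $\tau$. We denote the
eigenvalues of $\tau$ by $t_i$ and put $u_{ij}\equiv\ln(t_i/t_j)$.

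For Hermitian $H$, let $\tau_\eps\equiv\tau^{1/2}(I+\eps H)\tau^{1/2}$. The
divided-difference formula for the derivative of a matrix function
\cite[Chapter~V]{Bhatia} gives, for real $\gamma$,
\begin{equation}
\dd(\tau_\eps^{\gamma})_{ij}
=(t_it_j)^{\gamma/2}\,\frac{\sinh(\gamma u_{ij}/2)}{\sinh(u_{ij}/2)}\,H_{ij},
\qquad
\dd(\ln\tau_\eps)_{ij}=\frac{u_{ij}/2}{\sinh(u_{ij}/2)}\,H_{ij},
\label{eq:DK}
\end{equation}
where the quotients are extended continuously to $u_{ij}=0$.

The axioms have some immediate consequences. By (Q4), $Q$ is unitarily invariant.
By (Q1) and (Q3), $Q(x\omega\Vert y\tau)=x^\alpha y^{1-\alpha}Q(\omega\Vert\tau)$.
By (Q1) and (Q2), $Q=\Tr\{\omega^\alpha\tau^{1-\alpha}\}$ when $\omega$ and $\tau$
commute. Dephasing then gives
\begin{equation}
Q(\omega\Vert\tau)\geq\sum_i(\omega_{ii})^{\alpha}\,t_i^{1-\alpha}. \label{eq:dephase}
\end{equation}
Adding the blocks of a direct sum is a channel, so
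$Q(\omega+\omega'\Vert\tau+\tau')\leq Q(\omega\Vert\tau)+Q(\omega'\Vert\tau')$.
Hence $Q$ is jointly convex. Taking $\omega'=0$ shows that it is non-increasing
in $\tau$.

A classical-quantum channel $x\mapsto\omega_x$ has Choi matrix
$\sum_x|x\rangle\langle x|\otimes\omega_x$. For such a channel,
\begin{equation}
2^{(\alpha-1)I_{\D}(\N)}
=\sup_{P}\inf_{\sigma}\sum_xP(x)\,Q(\omega_x\Vert\sigma)
=\inf_{\sigma}\max_x Q(\omega_x\Vert\sigma), \label{eq:radius}
\end{equation}
where $P$ ranges over strictly positive distributions. To see the first equality,
put $P(x)=\langle x|\rho|x\rangle$. The two states that arise from the input
$\rho$ are obtained from those for the diagonal input $P$ by the channel that
prepares $\rho^{1/2}|x\rangle\langle x|\rho^{1/2}/P(x)$ from $x$. By (Q4),
diagonal inputs therefore suffice, and (Q2) evaluates them. The infimum is concave
in $P$, so its supremum is unchanged on the closed simplex. The second equality is
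then Sion's minimax theorem \cite{Sion}.

\section{The gradient of a smooth R\'enyi divergence}\label{sec:grad}

For a pair $(\omega,\tau)$, define the Hermitian operator $\Lambda(\omega,\tau)$ by
\begin{equation}
\dd Q(\omega\Vert\tau_\eps)=(1-\alpha)\Tr\{\Lambda(\omega,\tau)H\}
\qquad\text{for all Hermitian }H. \label{eq:Lambda}
\end{equation}
Nothing in this section assumes additivity of $I_{\D}$.

\begin{lemma}\label{lem:basic}
Write $\Lambda=\Lambda(\omega,\tau)$ and $\Lambda'=\Lambda(\omega',\tau')$.
\begin{enumerate}
\item[(a)] $\Lambda\geq0$ and $\Tr\Lambda=Q(\omega\Vert\tau)$. For unitary $U$ and
$x,y>0$,
\[
\Lambda(xU\omega U^\dag,yU\tau U^\dag)=x^\alpha y^{1-\alpha}\,U\Lambda U^\dag .
\]
\item[(b)] $\Lambda(\omega\oplus\omega',\tau\oplus\tau')=\Lambda\oplus\Lambda'$.
\item[(c)] If $\omega$ and $\tau$ commute, then
$\Lambda=\omega^\alpha\tau^{1-\alpha}$ and
$\Lambda(\omega\otimes\omega',\tau\otimes\tau')=\Lambda\otimes\Lambda'$.
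\item[(d)] The partial trace of $\Lambda(\omega\otimes\omega',\tau\otimes\tau')$
over the second factor is $Q(\omega'\Vert\tau')\,\Lambda$.
\item[(e)] If $v,v'$ are eigenvectors of $\omega$ with the same eigenvalue, then
\[
\langle v|\,\tau^{1/2}\Lambda\tau^{-1/2}-\tau^{-1/2}\Lambda\tau^{1/2}\,|v'\rangle=0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from monotonicity in $\tau$, homogeneity and unitary invariance.
In (b), the diagonal blocks are given by (Q2), and the others vanish by (a) with
$U=I\oplus(-I)$. Part (c) follows from (a) and (b) in a common eigenbasis of
$\omega$ and $\tau$. For (d), use the direction $H\otimes I$ in \eqref{eq:Lambda}
and apply (Q3).

For (e), let $J$ be Hermitian and commute with $\omega$. Then
$Q(\omega\Vert e^{i\eps J}\tau e^{-i\eps J})$ does not depend on $\eps$.
Differentiating gives
$\Tr\{J(\tau^{1/2}\Lambda\tau^{-1/2}-\tau^{-1/2}\Lambda\tau^{1/2})\}=0$. By
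linearity this also holds for $J=|v'\rangle\langle v|$.
\end{proof}

The next proof adapts the classical argument that an infinite exchangeable
sequence cannot be negatively correlated.

\begin{lemma}\label{lem:psd}
Given finitely many pairs $(\omega_x,\tau_x)$ and Hermitian operators $H_x$ on
their respective spaces, the real symmetric matrix
\begin{equation}
G_{xy}\equiv\Tr\{(H_x\otimes H_y)\,\Lambda(\omega_x\otimes\omega_y,\tau_x\otimes\tau_y)\}
\end{equation}
is positive semi-definite.
\end{lemma}

\begin{proof}
Put $Q_x=Q(\omega_x\Vert\tau_x)$, which is positive by \eqref{eq:dephase}. Form the
tensor product of $n$ copies of every pair, and normalize its $\Lambda$ to a
density operator. Let $H_x^{(i)}$ act as $H_x$ on the $i$th copy of pair $x$. By
Lemma~\ref{lem:basic}(d), the expectation of $H_x^{(i)}H_y^{(j)}$ is
$G_{xy}/(Q_xQ_y)$ whenever $(x,i)\neq(y,j)$. For real $c_x$, the positive operator
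\[
\Big(\frac1n\sum_{x,i}c_xQ_xH_x^{(i)}\Big)^2
\]
thus has expectation $\sum_{x,y}c_xc_yG_{xy}+O(1/n)$. Let $n\to\infty$.
\end{proof}

We will probe $\Lambda$ with qubits. Put $\Delta_u\equiv\diag(e^{u/2},e^{-u/2})$ for
$u\in\mathbb R$, and define the smooth function
\begin{equation}
\nu(u)\equiv\dd\langle0|\Lambda(\Delta_u+\eps X,\Delta_u)|1\rangle .
\end{equation}

\begin{lemma}\label{lem:qubit}
We have $\nu(0)=\alpha$, and $\nu(u)\neq0$ for all $u$.
\end{lemma}

\begin{proof}
The first claim follows from $\Lambda(\omega,I)=\omega^\alpha$. For the second, let
$S(\eps,\delta)=Q(\Delta_u+\eps X\Vert\Delta_u+\delta X)$. Since
$\Delta_u^{1/2}X\Delta_u^{1/2}=X$, we have
$\partial_\eps\partial_\delta S(0,0)=2(1-\alpha)\operatorname{Re}\nu(u)$. Since
$\Lambda(\tau,\tau)=\tau$ and $\Tr X=0$, the derivative $\partial_\delta S$
vanishes on the line $\eps=\delta$. Hence
\[
\partial_\delta^2S(0,0)=2(\alpha-1)\operatorname{Re}\nu(u).
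\]
Put $c=\cosh(u/2)$. Dephasing in the eigenbasis of $X$ gives
$S(0,\delta)\geq c^\alpha[(c+\delta)^{1-\alpha}+(c-\delta)^{1-\alpha}]$, with
equality at $\delta=0$. Therefore $\partial_\delta^2S(0,0)>0$.
\end{proof}

\section{Additivity implies a product rule for the gradient}\label{sec:rule}

Lemmas~\ref{lem:center}--\ref{lem:Xi} all assume the following hypothesis:
\begin{equation}
I_{\D}(\N\otimes\N)=2I_{\D}(\N)\quad
\text{for all classical-quantum $\N$ with full-rank outputs.} \label{eq:hyp}
\end{equation}

We say that a finite family $\{\omega_x\}$ of positive definite operators is
\emph{centered at} a density operator $\tau>0$ if $\sum_x\Lambda(\omega_x,\tau)$ is
a multiple of $\tau$. By convexity and \eqref{eq:Lambda}, this holds exactly when
$\tau$ minimizes $\sum_xQ(\omega_x\Vert\sigma)$ over density operators $\sigma>0$.

\begin{lemma}\label{lem:center}
If $\{\omega_x\}$ is centered at $\tau$, then $\{\omega_x\otimes\omega_y\}$ is
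centered at $\tau\otimes\tau$.
\end{lemma}

\begin{proof}
Index the family by $\mathbb Z_N$, and rescale it so that $\sum_x\Tr\omega_x=1$.
Consider the channel
\[
\N:\ g\mapsto\sum_x|x+g\rangle\langle x+g|\otimes\omega_x,\qquad g\in\mathbb Z_N .
\]
In the last expression of \eqref{eq:radius}, the maximum does not increase if we
dephase the first register of the comparison state and then average it over
shifts. We may therefore take that state to be $I/N\otimes\sigma$, which gives
\[
2^{(\alpha-1)I_{\D}(\N)}=N^{\alpha-1}\inf_\sigma\sum_xQ(\omega_x\Vert\sigma).
\]
The channel $\N\otimes\N$ is the same construction for the group $\mathbb Z_N^2$
and the family $\{\omega_x\otimes\omega_y\}$. Thus \eqref{eq:hyp} says that
\[
\inf_\sigma\sum_{x,y}Q(\omega_x\otimes\omega_y\Vert\sigma)
=\Big(\sum_xQ(\omega_x\Vert\tau)\Big)^2 .
\]
By (Q3), $\sigma=\tau\otimes\tau$ attains this value.
\end{proof}

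\begin{lemma}\label{lem:linear}
Suppose that $\sum_xc_x\Lambda(\omega_x,\tau)=0$ for finitely many pairs
$(\omega_x,\tau)$ and complex numbers $c_x$. Then
$\sum_xc_x\Lambda(\omega_x\otimes\omega',\tau\otimes\tau')=0$ for every pair
$(\omega',\tau')$.
\end{lemma}

\begin{proof}
By homogeneity we may assume $\Tr\tau=1$. First consider a centered family, with
$\sum_x\Lambda(\omega_x,\tau)=c\tau$. We claim that
\begin{equation}
\sum_x\Lambda(\omega_x\otimes\omega',\tau\otimes\tau')
=c\,\tau\otimes\Lambda(\omega',\tau'). \label{eq:onesided}
\end{equation}
Form the matrix $G$ of Lemma~\ref{lem:psd} from the triples $(\omega_x,\tau,H)$,
followed by $(\tau,\tau,H)$ and $(\omega',\tau',H')$. Let
$e=(1,\dots,1,-c,0)^T$. By Lemma~\ref{lem:center} and a comparison of traces,
$\sum_{x,y}\Lambda(\omega_x\otimes\omega_y,\tau\otimes\tau)=c^2\tau\otimes\tau$.
Lemma~\ref{lem:basic}(c) evaluates the terms that involve the pair $(\tau,\tau)$,
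and we find
\[
e^TGe=(c^2-2c^2+c^2)(\Tr\{\tau H\})^2=0 .
\]
Since $G\geq0$, it follows that $Ge=0$. The last coordinate of this equation is
\eqref{eq:onesided} tested against $H\otimes H'$. As $H$ and $H'$ are arbitrary,
the claim holds.

Now take a general relation. The operators $\Lambda$ are Hermitian, so we may
assume that the $c_x$ are real. After absorbing $|c_x|$ into $\omega_x$, the
relation says that two families $\mathcal F_+$ and $\mathcal F_-$ have the same sum
of gradients.

We complete $\mathcal F_+$ to a centered family. First add the conjugates of its
members by all diagonal sign matrices other than $I$. The gradients then sum to a
diagonal matrix $L$. Next add the diagonal operator $\omega_0>0$ that satisfies
$\omega_0^\alpha\tau^{1-\alpha}=c\tau-L$, with $c$ large. The same added operators
complete $\mathcal F_-$ to a centered family with the same $c$. Subtracting the two
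instances of \eqref{eq:onesided} proves the lemma.
\end{proof}

\begin{lemma}[Product rule]\label{lem:rule}
There is a smooth function $\beta:\mathbb R\to\mathbb C\setminus\{0\}$, with
$\beta(0)=1$, $\beta'(0)=0$ and $\beta(-u)=\overline{\beta(u)}$, such that the
operators defined by
\begin{equation}
\xi(\omega,\tau)_{ij}\equiv\Lambda(\omega,\tau)_{ij}/\beta(u_{ij})
\end{equation}
satisfy
$\xi(\omega\otimes\omega',\tau\otimes\tau')=\xi(\omega,\tau)\otimes\xi(\omega',\tau')$
for all pairs.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:qubit}, for every $u$ we can choose a qubit pair
$(\Delta_u+\eps X,\Delta_u)$ with $\Lambda_{01}\neq0$. Call it the probe for $u$.

Fix $\tau$ and $(\omega',\tau')$. By Lemma~\ref{lem:linear}, the assignment
\[
T:\ \Lambda(\omega,\tau)\mapsto\Lambda(\omega\otimes\omega',\tau\otimes\tau')
\]
extends to a linear map on the complex span of the $\Lambda(\omega,\tau)$. This
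span contains the diagonal matrices and is invariant under conjugation by diagonal
unitaries. For $i\neq j$ it contains a matrix with nonzero $(i,j)$ entry: let
$(\omega,\tau)$ be a multiple of the probe for $u_{ij}$ on the span of
$|i\rangle,|j\rangle$, and let $\omega$ be diagonal on the complement. So $T$ is
defined on all matrices.

The map $T$ is covariant under diagonal unitaries. Together with
Lemma~\ref{lem:basic}(c), this gives
\[
T(|i\rangle\langle j|)=|i\rangle\langle j|\otimes T_{ij},\qquad
T_{ii}=\Lambda(\omega',\tau').
\]
Evaluate $T$ with the $\omega$ just described, and use
Lemma~\ref{lem:basic}(a,b). This shows that, for $i\neq j$, the operator $T_{ij}$
depends on $\tau,i,j$ only through $u_{ij}$. If $u_{ij}=0$, that $\omega$ commutes
with $\tau$, and $T_{ij}=T_{ii}$.

Write $\Lambda=\Lambda(\omega,\tau)$ and $\Lambda'=\Lambda(\omega',\tau')$. We have
shown that the $(ik,jl)$ entry of
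$\Lambda(\omega\otimes\omega',\tau\otimes\tau')$ is $\Lambda_{ij}$ times a factor
that depends on $(\omega,\tau,i,j)$ only through $u_{ij}$. By symmetry it is also
$\Lambda'_{kl}$ times a factor that depends on $(\omega',\tau',k,l)$ only through
$u'_{kl}$. Comparing these descriptions when the first pair is a probe, we obtain
a function $b$ such that, for all pairs,
\begin{equation}
\Lambda(\omega\otimes\omega',\tau\otimes\tau')_{ik,jl}
=b(u_{ij},u'_{kl})\,\Lambda_{ij}\Lambda'_{kl}. \label{eq:b}
\end{equation}

The function $b$ is smooth, as one sees by applying \eqref{eq:b} to two probes
with a locally fixed $\eps$. We have $b(u,0)=b(0,u)=1$, and Hermiticity gives
$b(-u,-v)=\overline{b(u,v)}$. Grouping a product of three probes in two ways gives
\[
b(u,v)\,b(u+v,w)=b(u,v+w)\,b(v,w).
\]
Put $\ell(u)=\partial_2b(u,0)$, and differentiate at $w=0$:
\[
\partial_2b(u,v)=[\ell(u+v)-\ell(v)]\,b(u,v).
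\]
The solution with $b(u,0)=1$ is
\[
b(u,v)=\frac{\beta(u+v)}{\beta(u)\beta(v)},\qquad
\beta(u)\equiv\exp\int_0^u\ell(t)\,dt .
\]
Substituting in \eqref{eq:b} gives the product rule. The remaining properties of
$\beta$ follow from $\ell(0)=0$ and $\ell(-u)=-\overline{\ell(u)}$.
\end{proof}

\section{From the product rule to the $\alpha$-$z$ relative entropies}\label{sec:az}

Put $k(u)\equiv2\beta(u)\sinh(u/2)$. By Lemma~\ref{lem:rule},
\begin{equation}
k(0)=0,\quad k'(0)=1,\quad k''(0)=0,\quad k'''(0)\in\mathbb R,\quad
k(u)\neq0\text{ for }u\neq0. \label{eq:k}
\end{equation}
Let $\zeta$ be a complex variable. Define a linear functional $K$ on the span of
the functions $\zeta^ne^{u\zeta}$, with $n\geq0$ and $u\in\mathbb R$, by
\begin{equation}
K(\zeta^ne^{u\zeta})\equiv k^{(n)}(u).
\end{equation}
By the chain rule, $K$ commutes with differentiation in $t$ on finite sums
$\sum_jc_j(t)e^{u_j(t)\zeta}$ with smooth $c_j$ and smooth real $u_j$.

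Let $(\omega,\tau)$ be a pair, and let $v,v'$ be eigenvectors of $\omega$ with
eigenvalues $\lambda,\lambda'$. We call
\begin{equation}
f(\zeta)=\langle v|\,\tau^{\zeta}\,\xi(\omega,\tau)\,\tau^{-\zeta}\,|v'\rangle
\end{equation}
a \emph{coefficient of weight} $\ln(\lambda/\lambda')$. For example, the constant
$1$ is a coefficient of weight zero. By Lemma~\ref{lem:rule}, a product of
coefficients is a coefficient, and the weights add. The operator in
Lemma~\ref{lem:basic}(e) has entries $k(u_{ij})\xi_{ij}$, so that statement reads
\begin{equation}
K(f)=0\quad\text{for every coefficient $f$ of weight zero.} \label{eq:zero}
\end{equation}

Let $m\equiv\nu/\beta$. This function is smooth and nowhere zero, and
$m(0)=\alpha$. Define
\begin{equation}
g_u(\zeta)\equiv m(u)e^{u\zeta}-1 .
\end{equation}

\begin{lemma}\label{lem:g}
If $f$ is a coefficient of weight $w$ and $w+u_1+\dots+u_n=0$, then
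$K(fg_{u_1}\cdots g_{u_n})=0$.
\end{lemma}

\begin{proof}
Since $g_0$ is constant, we may assume that all $u_i\neq0$. For $u\neq0$, take
$\tau=\Delta_u$. Let $\omega$ have the eigenvalues $e^{u/2}$ and $e^{-u/2}$, with
eigenvectors
\[
v=\cos\eps\,|0\rangle+\sin\eps\,|1\rangle,\qquad
v'=-\sin\eps\,|0\rangle+\cos\eps\,|1\rangle .
\]
Then $\omega=\Delta_u+2\eps\sinh(u/2)X+O(\eps^2)$. The corresponding coefficient
has weight exactly $u$, and it equals
\[
\xi_{01}e^{u\zeta}\cos^2\eps-\xi_{10}e^{-u\zeta}\sin^2\eps
-(\xi_{00}-\xi_{11})\sin\eps\cos\eps
=2\eps\sinh(u/2)\,g_u(\zeta)+O(\eps^2).
\]
The error lies in the fixed space spanned by $1$ and $e^{\pm u\zeta}$. Apply
\eqref{eq:zero} to the product of $f$ with these coefficients for
$u_1,\dots,u_n$. Divide by $\eps^n$ and let $\eps\to0$.
\end{proof}

\begin{lemma}\label{lem:sinh}
There is a number $a\geq0$ such that $k(u)=\sinh(au)/a$, read as $k(u)=u$ if $a=0$.
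\end{lemma}

\begin{proof}
For fixed $\zeta$, expand
\[
\ln g_t(\zeta)=\ln(\alpha-1)+tP_1(\zeta)+t^2P_2(\zeta)+t^3P_3(\zeta)+O(t^4).
\]
Each $P_j$ is a polynomial of degree at most $j$. Its $\zeta^j$ term has the same
factor as the $x^j$ term in the Taylor series of $\ln(\alpha e^x-1)$. For $j=2$ and
$j=3$ these factors are
\[
-\frac{\alpha}{2(\alpha-1)^2}\qquad\text{and}\qquad
\frac{\alpha(\alpha+1)}{6(\alpha-1)^3}.
\]
So $P_2$ and $P_3$ have degrees exactly two and three. Moreover,
\[
g_t^2\,g_{-2t}=(\alpha-1)^3\big(1+6t^2P_2-6t^3P_3+O(t^4)\big).
\]
Lemma~\ref{lem:g} gives $K(g_t^2g_{-2t})=K(g_ug_{-u}g_t^2g_{-2t})=0$ for all $t$
and $u$. Differentiating at $t=0$, we obtain
\begin{equation}
K(P)=0\qquad\text{and}\qquad K(Pg_ug_{-u})=0 \label{eq:P}
\end{equation}
for $P=1,P_2,P_3$.

Since $K(\zeta)=1$, the kernel of $K$ among polynomials of degree at most three
has dimension three. It is therefore spanned by $1,P_2,P_3$, and \eqref{eq:P}
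holds throughout it. Put $c=k'''(0)$. By \eqref{eq:k}, this kernel contains
$\zeta^2-c$ and $\zeta^3-c\zeta$. Now
\[
g_ug_{-u}=1+m(u)m(-u)-m(u)e^{u\zeta}-m(-u)e^{-u\zeta}.
\]
With $h=k''-ck$ and $R(u)=-m(u)/m(-u)$, the second equation in \eqref{eq:P} for
these two polynomials becomes
\[
h(-u)=R(u)h(u),\qquad h'(-u)=R(u)h'(u).
\]
Differentiate the first identity and add the second to get $2Rh'+R'h=0$. The
function $R$ is smooth and nowhere zero, and $h(0)=0$. Hence $h=0$, that is,
$k''=ck$.

The number $c$ is real. It cannot be negative, because $k$ would then vanish at
$\pi/\sqrt{-c}$. Put $a=\sqrt c$ and use the initial values in \eqref{eq:k}.
\end{proof}

Thus $K(f)=[f(a)-f(-a)]/(2a)$ if $a>0$, and $K(f)=f'(0)$ if $a=0$. Write
$\alpha'=\alpha/(\alpha-1)$.

\begin{lemma}\label{lem:Xi}
For every pair, the matrix function
\[
\Xi(\zeta)\equiv\omega^{-\alpha'\zeta}\,\tau^{\zeta}\,\xi(\omega,\tau)\,
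\tau^{-\zeta}\,\omega^{\alpha'\zeta}
\]
satisfies $\Xi(a)=\Xi(-a)$ if $a>0$, and $\Xi'(0)=0$ if $a=0$.
\end{lemma}

\begin{proof}
Let $f$ be a coefficient of weight $w$. Lemma~\ref{lem:g} gives
$K(f\,g_{-w/n}^{\,n})=0$ for all $n$. As $u\to0$,
\[
\frac{g_u(\zeta)}{g_u(0)}=1+\frac{m(u)}{m(u)-1}(e^{u\zeta}-1)
=1+\alpha'u\zeta+O(u^2),
\]
uniformly on compact subsets of $\mathbb C$. Hence
$(g_{-w/n}(\zeta)/g_{-w/n}(0))^n$ converges to $e^{-\alpha'w\zeta}$ locally
uniformly. The explicit form of $K$ allows us to pass to the limit, so
$K(fe^{-\alpha'w\zeta})=0$. Every entry of $\Xi(\zeta)$ in an eigenbasis of
$\omega$ has the form $f(\zeta)e^{-\alpha'w\zeta}$.
\end{proof}

We can now integrate the gradient.

\begin{theorem}[Classical-quantum channels]\label{thm:cq}
Let $\D$ be a smooth R\'enyi divergence of order $\alpha>1$. The following are
equivalent, where all channels are classical-quantum with full-rank outputs:
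\begin{enumerate}
\item[(i)] $I_{\D}(\N\otimes\N)=2I_{\D}(\N)$ for all $\N$.
\item[(ii)] $I_{\D}(\N_1\otimes\N_2)=I_{\D}(\N_1)+I_{\D}(\N_2)$ for all $\N_1,\N_2$.
\item[(iii)] $Q=Q_{\alpha,z}$ for some $z$ with
$\max\{\alpha-1,\alpha/2\}\leq z\leq\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i), which is \eqref{eq:hyp}, and suppose first
that $a>0$. Put $z=(\alpha-1)/(2a)$ and $p=\alpha/z=2a\alpha'$.
Lemma~\ref{lem:sinh} gives
\begin{equation}
\beta(u)=\frac{\sinh(au)}{2a\sinh(u/2)}. \label{eq:beta}
\end{equation}
Comparing \eqref{eq:Lambda} with \eqref{eq:DK} for $\gamma=-2a$ shows that, for
fixed $\omega>0$,
\begin{equation}
dQ=z\Tr\{\tau^a\xi\tau^a\,d(\tau^{-2a})\}. \label{eq:dQ}
\end{equation}
Use $W=\omega^{p/2}\tau^{-2a}\omega^{p/2}$ as a coordinate in place of $\tau$. It
ranges over all positive definite operators, and
\[
dQ=z\Tr\{E\,dW\},\qquad E\equiv\omega^{-p/2}\tau^a\xi\tau^a\omega^{-p/2}.
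\]
We have $EW=\Xi(a)$ and $WE=\Xi(-a)$. By Lemma~\ref{lem:Xi}, $E$ commutes with
$W$, so $dQ$ vanishes in every direction $i[J,W]$ with $J$ Hermitian. Since the
unitary group is connected, $Q$ is constant on each orbit $\{UWU^\dag\}$.

Each orbit contains a point that commutes with $\omega$. At that point $\tau$
commutes with $\omega$, and $Q=\Tr\{\omega^\alpha\tau^{1-\alpha}\}=\Tr\{W^z\}$.
Therefore $Q=\Tr\{W^z\}=Q_{\alpha,z}$ on the whole orbit. Continuity extends this
equality to $\omega\geq0$, and (Q4) forces \eqref{eq:range}.

Next we exclude $a=0$. In that case \eqref{eq:DK} gives $dQ=\Tr\{\xi\,dW\}$, where
now $W=\alpha\ln\omega+(1-\alpha)\ln\tau$. The equation $\Xi'(0)=0$ says that
$[W,\xi]=0$, so the same orbit argument yields $Q=\Tr\{e^W\}$. Take
$\tau=\diag(1,t)$ and $\omega=|+\rangle\langle+|+\delta|-\rangle\langle-|$, where
$|\pm\rangle$ are the eigenvectors of $X$. As $\delta\to0$, we get
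$Q\to t^{(1-\alpha)/2}$. But \eqref{eq:dephase} gives
$Q\geq2^{-\alpha}t^{1-\alpha}$, a contradiction for small $t$. This proves (iii).

Finally, assume (iii). The argument for (ii) is the fixed-point argument of
\cite{MO21}, which we recall. Put $a=(\alpha-1)/(2z)$ and $p=\alpha/z$. Direct
differentiation gives \eqref{eq:dQ} with $\xi=(\tau^{-a}\omega^p\tau^{-a})^z$.
Hence $\Lambda_{ij}=\beta(u_{ij})\xi_{ij}$, with $\beta$ as in \eqref{eq:beta}. A
family is thus centered at $\tau$ exactly when $\sum_x\xi(\omega_x,\tau)$ is a
multiple of $\tau$, and this condition is preserved under tensor products.

Every family has a center, since \eqref{eq:dephase} shows that
$\sum_xQ(\omega_x\Vert\sigma)$ diverges as $\sigma$ approaches a singular operator.
The infimum of this sum is therefore multiplicative. After absorbing $P(x)$ into
$\omega_x$, the middle expression in \eqref{eq:radius} shows that $I_{\D}$ is
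superadditive. The last expression shows that it is subadditive.
\end{proof}

\section{Superadditivity for a qubit measurement}\label{sec:qubit}

It remains to examine the optimization over quantum inputs. We use a measurement
channel and a classically correlated input, as Cheng and Berta did for Petz orders
below one \cite{CB}. The idea of writing a first-order condition as an average
over a modular flow appears in \cite{BRT,XF}.

In this section $Q=Q_{\alpha,z}$, with $z$ in the range \eqref{eq:range}. Put
\begin{equation}
p=\frac{\alpha}{z},\qquad a=\frac{\alpha-1}{2z},\qquad
\theta=p-1\in[0,1],\qquad r=1-2a\in[0,1).
\end{equation}
Then $z\theta+zr=1$. The sandwiched case is $\theta=0$, and $(\alpha,z)=(2,1)$ is
the case $(\theta,r)=(1,0)$.

Let $\mathcal M$ be the channel that measures a qubit with the POVM
\begin{equation}
M_{1}=\tfrac14I+\tfrac18X,\quad M_{2}=\tfrac14I-\tfrac18X,\quad
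M_3=\diag(\tfrac16,\tfrac13),\quad M_4=\diag(\tfrac13,0),\quad
M_5=\diag(0,\tfrac16)
\end{equation}
and outputs the result. Its Choi matrix is $\sum_yM_y\otimes|y\rangle\langle y|$.
Write $q_M(\rho)\equiv Q(\rho^{1/2}M\rho^{1/2}\Vert\rho)$.

By (Q4), the comparison state on the output may be taken diagonal. H\"older's
inequality gives $\inf_\sigma\sum_yq_y\sigma_y^{1-\alpha}=(\sum_yq_y^{1/\alpha})^\alpha$
for positive numbers $q_y$. Consequently,
\begin{equation}
I_{\D}(\mathcal M)=\alpha'\log\sup_\rho F(\rho),\qquad
F(\rho)\equiv\sum_yq_{M_y}(\rho)^{1/\alpha}. \label{eq:F}
\end{equation}
The same formula holds for $\mathcal M\otimes\mathcal M$, with $F$ replaced by
$F_2\equiv\sum_{y,y'}q_{M_y\otimes M_{y'}}^{1/\alpha}$.

\begin{lemma}\label{lem:max}
The supremum in \eqref{eq:F} is attained at a diagonal density operator $\rho>0$
with $\rho\neq I/2$.
\end{lemma}

\begin{proof}
We first check concavity, by an argument as in \cite{CMW}. Let
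$\rho=\rho_1+\rho_2$ with $\rho_1,\rho_2>0$. The channel
\[
L\mapsto\bigoplus_{j=1,2}\rho_j^{1/2}\rho^{-1/2}L\rho^{-1/2}\rho_j^{1/2},
\]
together with (Q2) and (Q4), gives $q_M(\rho)\geq q_M(\rho_1)+q_M(\rho_2)$. Since
$q_M$ is homogeneous of degree one, it is concave, and so is $F$. Also
$F(Z\rho Z)=F(\rho)$. We may therefore restrict to $\rho=\diag(x,1-x)$.

The first two terms of $F$ are then concave in $x$ and symmetric about $x=1/2$.
The other three sum to
\[
\tfrac16\Big[\big(x+2^\alpha(1-x)\big)^{1/\alpha}+2x^{1/\alpha}+(1-x)^{1/\alpha}\Big].
\]
The derivative of this expression tends to $+\infty$ at $0$ and to $-\infty$ at
$1$, so $F$ has an interior maximizer. With $s=1-1/\alpha$, the derivative of $F$
at $x=1/2$ is
\[
\frac{2^s}{6\alpha}\Big[1-\frac{2^\alpha-1}{(2^\alpha+1)^{s}}\Big].
\]
This is negative, because
\[
(2^\alpha+1)^s\leq2^{\alpha-1}+s/2<2^\alpha-1 .
\]
The first inequality is concavity of the $s$th power. The second follows from
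$2^{\alpha-1}-1\geq(\alpha-1)\ln2>s/2$.
\end{proof}

For $0<\theta<1$, let $\mu_\theta$ be the probability measure on $\mathbb R$ with
density $\sin(\pi\theta)/[\theta(\cosh2\pi t+\cos\pi\theta)]$. Let $\mu_1$ be the
point mass at zero. The Fourier transform of the Poisson kernel of a strip gives
\begin{equation}
\frac{\sinh(\theta w/2)}{\sinh(w/2)}=\theta\int e^{iwt}\,d\mu_\theta(t).
\label{eq:Fourier}
\end{equation}
Let $\mathbb E$ denote expectation on $\{*\}\cup\mathbb R$, where the point $*$ has
mass $zr$ and $\mathbb R$ carries the measure $z\theta\mu_\theta$.

For $M,\rho>0$, put
\[
\omega=\rho^{1/2}M\rho^{1/2},\qquad Y=\rho^{-a}\omega^p\rho^{-a},\qquad
W=\omega^{p/2}\rho^{-2a}\omega^{p/2}.
\]
Define a random density operator $\eta_{M,\rho}$ on this probability space by
\begin{equation}
\eta_{M,\rho}(*)=\frac{Y^z}{q_M(\rho)},\qquad
\eta_{M,\rho}(t)=\frac{\omega^{-it}W^z\omega^{it}}{q_M(\rho)} .
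\end{equation}
At every sample point,
$\eta_{M\otimes M',\rho\otimes\rho'}=\eta_{M,\rho}\otimes\eta_{M',\rho'}$.

\begin{lemma}\label{lem:average}
Let $\theta>0$ and $M,\rho>0$. If $H$ is Hermitian and commutes with $\rho$, then
\[
\dd\ln q_M\big(\rho(I+\eps H)\big)=\mathbb E\Tr\{\eta_{M,\rho}H\}.
\]
\end{lemma}

\begin{proof}
Apply the identity $(LL^\dag)^p=L(L^\dag L)^{\theta}L^\dag$ with
$L=(I+\eps H)^{1/2}\omega^{1/2}$. It gives
$q_M(\rho(I+\eps H))=\Tr\{Y_\eps^z\}$, where
\[
Y_\eps=(I+\eps H)^{r/2}\rho^{-a}\omega^{1/2}
\big(\omega^{1/2}(I+\eps H)\omega^{1/2}\big)^{\theta}
\omega^{1/2}\rho^{-a}(I+\eps H)^{r/2}.
\]
Put $C=\rho^{-a}\omega^{p/2}$, so that $Y=CC^\dag$ and $W=C^\dag C$. By
\eqref{eq:DK}, applied to $\omega$, and by \eqref{eq:Fourier},
\[
\dd Y_\eps=\frac r2(HY+YH)+\theta\,C\bar HC^\dag,\qquad
\bar H\equiv\int\omega^{it}H\omega^{-it}\,d\mu_\theta(t).
\]
The derivative of $\Tr\{Y_\eps^z\}$ is therefore
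$zr\Tr\{Y^zH\}+z\theta\Tr\{W^z\bar H\}$. Divide by $q_M(\rho)$.
\end{proof}

\begin{proposition}\label{prop:super}
Let $\alpha>1$ and $\max\{\alpha-1,\alpha/2\}\leq z<\alpha$, with
$(\alpha,z)\neq(2,1)$. Then the $\alpha$-$z$ relative entropy satisfies
\[
I_{\D}(\mathcal M\otimes\mathcal M)>2I_{\D}(\mathcal M).
\]
\end{proposition}

\begin{proof}
Take $\rho$ from Lemma~\ref{lem:max}. Put $H=Z-\Tr\{\rho Z\}I$ and
$\phi_y=q_{M_y}(\rho)^{1/\alpha}$. For small $\eps$, the operator
\[
\rho_\eps=(\rho\otimes\rho)(I+\eps H\otimes H)
\]
is a positive definite density operator, and $F_2(\rho_0)=F(\rho)^2$. It suffices
to show that $F_2(\rho_\eps)$ has positive derivative at $\eps=0$.

Define random variables $V_y=\Tr\{\eta_{M_y,\rho}H\}$ for $y=1,2$, and constants
$V_y=\Tr\{\rho M_y^\alpha H\}/\Tr\{\rho M_y^\alpha\}$ for $y=3,4,5$. Then
\[
\dd\ln q_{M_y\otimes M_{y'}}(\rho_\eps)=\mathbb E[V_yV_{y'}]
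\]
for all $y,y'$. For $y,y'\leq2$ this is Lemma~\ref{lem:average}. If one of the two
elements, say $M_y$, is diagonal, it follows by differentiating the direct-sum
formula
\[
q_{M_y\otimes M_{y'}}(\rho_\eps)
=\sum_i\rho_{ii}\,(M_y)_{ii}^{\alpha}\;q_{M_{y'}}\big(\rho(I+\eps H_{ii}H)\big).
\]
Summing over $y$ and $y'$, we find
\begin{equation}
\dd F_2(\rho_\eps)=\frac1\alpha\,\mathbb E\Big[\Big(\sum_y\phi_yV_y\Big)^2\Big].
\end{equation}
Conjugation by $Z$ shows that $V_1=V_2$. The right-hand side is therefore positive
unless $V_1$ is almost surely constant.

We rule this out in two cases. Note that $\omega=\rho^{1/2}M_1\rho^{1/2}$ has a
nonzero off-diagonal entry, while $\rho$ and $H$ are diagonal and not scalar. So
$\omega$ commutes with neither of them.

Suppose that $0<\theta<1$. Since $\rho$ does not commute with $\omega$, neither do
$W$ and $W^z$. Thus $W^z$ and $H$ both have nonzero off-diagonal entries in the
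eigenbasis of the qubit operator $\omega$. It follows that $V_1(t)$ is a constant
plus a nonconstant sinusoid. The measure $\mu_\theta$ has positive density, so
$V_1$ is not almost surely constant.

Suppose that $\theta=1$. Then $r>0$ by assumption, so the points $*$ and $0$ both
have positive mass. The $2\times2$ matrices $Y$ and $W$ have the same spectrum.
Hence $Y^z=c_0I+c_1Y$ and $W^z=c_0I+c_1W$, with the same $c_0$ and the same
$c_1>0$. Since $p=2$, the difference $V_1(*)-V_1(0)$ is a positive multiple of
\[
\Tr\{Z(\rho^{-a}\omega^2\rho^{-a}-\omega\rho^{-2a}\omega)\}
=2|\omega_{01}|^2\big(\rho_{00}^{-2a}-\rho_{11}^{-2a}\big),
\]
which is nonzero.
\end{proof}

\section{Final steps for the characterization}\label{sec:final}

The point $(\alpha,z)=(2,1)$ is a true exception. This follows quickly from two
known expressions: the quantum Sibson identity (see \cite{GW}) and the formula for
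the geometric divergence of channels \cite{FF}, both at order two.

\begin{lemma}\label{lem:petz}
For $Q(\omega\Vert\tau)=\Tr\{\omega^2\tau^{-1}\}$, the mutual information $I_{\D}$
is additive on all channels.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma^{\N}_{AB}$. Then
\[
Q(\rho_A^{1/2}\Gamma\rho_A^{1/2}\Vert\rho_A\otimes\sigma_B)
=\Tr\{\Gamma\rho_A\Gamma\sigma_B^{-1}\},
\]
which is linear in $\rho_A$ and convex in $\sigma_B$. For $L\geq0$, the
Cauchy--Schwarz inequality gives $\inf_\sigma\Tr\{L\sigma^{-1}\}=(\Tr\sqrt L)^2$.
This is continuous in $L$, so we may allow singular $\rho_A$ in the supremum.
Sion's theorem then yields
\[
2^{I_{\D}(\N)}
=\max_{\rho_A}\Big(\Tr\sqrt{\Tr_A\{\Gamma\rho_A\Gamma\}}\Big)^2
=\inf_{\sigma_B}\big\Vert\Tr_B\{\Gamma\sigma_B^{-1}\Gamma\}\big\Vert_\infty .
\]
Product states in the first expression prove superadditivity. Product states in
the second prove subadditivity.
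\end{proof}

\begin{theorem}[Additivity characterizes the sandwiched relative entropy]
\label{thm:main}
Let $\D$ be a smooth R\'enyi divergence of order $\alpha\in(1,\infty)$, in the
sense of (Q1)--(Q5). The following are equivalent:
\begin{enumerate}
\item[(i)] $I_{\D}(\N\otimes\N)=2I_{\D}(\N)$ for every finite-dimensional quantum
channel $\N$.
\item[(ii)] $I_{\D}(\N_1\otimes\N_2)=I_{\D}(\N_1)+I_{\D}(\N_2)$ for all
finite-dimensional quantum channels $\N_1,\N_2$.
\item[(iii)] $\D$ is the sandwiched R\'enyi relative entropy of order $\alpha$, or
$\alpha=2$ and $\D$ is the Petz R\'enyi relative entropy
$\log\Tr\{\omega^2\tau^{-1}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Theorem~\ref{thm:cq} gives $Q=Q_{\alpha,z}$ with $z$ in the range
\eqref{eq:range}. Proposition~\ref{prop:super} leaves only $z=\alpha$ and
$(\alpha,z)=(2,1)$, which is (iii).

Assume (iii). For the sandwiched relative entropy of any order $\alpha>1$,
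statement (ii) is \cite[Lemma~6]{GW}. In the other case it is
Lemma~\ref{lem:petz}. Finally, (ii) contains (i).
\end{proof}

\section{Conclusion}

The additivity lemma of Gupta and Wilde has a converse. Among smooth R\'enyi
divergences of a given order $\alpha>1$ other than two, only the sandwiched
relative entropy has an additive channel mutual information. At order two, the
Petz relative entropy is the one other possibility. The two optimizations in the
definition play separate roles. Additivity of the minimization over output states
forces the $\alpha$-$z$ formula, and so gives that family an axiomatic origin.
Additivity of the maximization over inputs then selects $z$, and one qubit
measurement is enough for that step.

Our proof uses smoothness throughout Sections~\ref{sec:grad}--\ref{sec:az}, and we
do not know whether (Q5) can be dropped. We have also not treated orders
$\alpha\leq1$, or divergences that violate the direct-sum axiom (Q2).

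\end{document}
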